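# Positivity sets the accuracy at which outputs of spherical Lindbladian ensembles can be hard to learn

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng and Bao proposed the random Lindbladians $\mathcal L_{\rm ref}+\delta M^{-1/2}\sum_j\theta_jG_j$, with $\theta$ on the unit sphere of $\mathbb R^M$ and $\|G_j\|_{1\to1}\le C_G$, as a source of statistical query (SQ) hardness. Their bounds for learning output distributions rest on a Porter–Thomas-type assumption: at fixed strength $L=t\delta C_G$, the time-$t$ output of a fixed input stays a constant distance from its mean. We show that positivity of the dynamics rules this out unless only an exponentially small part of the sphere is used.

If every point of the sphere gives a Lindbladian, the mean distance is $O(\sqrt L\,M^{-1/4})$, for every reference generator, set of directions and Hilbert-space dimension. If $\theta$ is conditioned on a set of Lindbladians of measure at least $e^{-\eta M}$, with $1/M\le\eta\le1/2$, the mean distance for a fixed measurement is $O(\sqrt L\,\log^{-1/4}(1/\eta))$. For fixed $L$, large $M$ and small $\eta$, amplitude-damping chains attain both rates and need $e^{\Omega(M)}$ queries at accuracy and tolerance of that order.

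We also show that every authentication protocol whose honest prover needs only $N$ statistical queries of tolerance $\tau$ can be forged, by a computationally unbounded party making no queries, with probability $N^{-O(L^2/\tau^2)}$ times its completeness when $L\le1$. For a single session and small $\tau/L$, the exponent is optimal up to a constant.

**Contents.** I. Introduction. II. Summary of results. III. Discussion and outlook. IV. Preliminaries. V. Fisher information and the full sphere. VI. Conditioned ensembles. VII. A random amplitude-damping chain attaining both bounds. VIII. Optimal forging probability of Lindbladian PUFs.

## I. Introduction

Lower bounds for learning random quantum dynamics from statistical queries [2, 3] usually combine two facts. Each fixed test has nearly the same expectation on almost every instance, so queries reveal little. A typical instance is nevertheless far from the ensemble average, so there is something to learn. For deep random circuits the second fact follows from Porter–Thomas statistics [4]. Similar arguments apply to quantum-process statistical queries (QPStat) [5].

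Cheng and Bao [1] carried this scheme to open systems. They perturb a reference Gorini–Kossakowski–Sudarshan–Lindblad (GKSL) generator along $M$ bounded directions, with coefficients drawn from a sphere. Lévy's lemma gives the first fact. The second is their Assumption 1, which they support by a linear-response calculation and by simulations. They also propose physically unclonable functions (PUFs) built from these ensembles.

Open systems impose a constraint with no counterpart for circuits: every sampled generator must lie in the GKSL cone. We determine how far apart the outputs can be under this constraint. Write $L=t\delta C_G$ for the strength of the perturbation. Our contributions are as follows.

1. **Collapse on the full sphere.** If the whole sphere consists of Lindbladians, the output state of any fixed input lies within mean trace distance $14\sqrt L\,M^{-1/4}$ of the reference output. Hence Assumption 1 of [1] fails for every such ensemble of bounded strength. We assume neither locality nor a bound on $\mathcal L_{\rm ref}$.

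2. **Collapse under conditioning.** Ref. [1] also allows one to keep only an admissible part of the sphere. If that part has measure at least $e^{-\eta M}$, with $1/M\le\eta\le1/2$, the mean total variation distance for a fixed input and measurement is $O(\sqrt L\,\log^{-1/4}(1/\eta))$.

3. **Matching examples with unconditional hardness.** For large $M$, small $\eta$ and the range of $L$ in Theorem 3, amplitude-damping chains with positive rates attain both bounds. Their query complexity passes from zero to $e^{\Omega(M)}$ when accuracy and tolerance shrink by a constant factor.

4. **The limit of PUF security.** At fixed strength and tolerance, no protocol with constant completeness and a polynomial-query honest prover has negligible forging probability against computationally unbounded adversaries. For $L\le1$ and small $\tau/L$ we find the optimal single-session exponent up to a constant.

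Recent work on Lindbladian learning [6–8] concerns estimating coefficients from samples. Kasatkin, Gu and Lidar [9] study how rarely a random generator is a Lindbladian. We know of no earlier bound on the output fluctuations of general admissible ensembles beyond the Lipschitz estimate $O(L)$ of [1].

Our main tool for the first result is a bound on quantum Fisher information, and the closest earlier work is in metrology. The classical-simulation method [10] bounds the Fisher information of a channel by its distance to the boundary of the set of channels. Applied to short time steps, that bound grows with the number of steps. The continuous-time bounds of [11–13] are expressed through a choice of jump operators. Lemma 2 below uses only the $1\to1$ norm of the perturbation and the distance to the boundary of the cone, which is all that the ensembles of [1] provide.

Earlier attacks on classical-readout PUFs query the device and use the structure of the circuit or observables [5, 14]. The generic impersonation attack of [15] observes past sessions. Our forger does neither.

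Sec. II states the results and Sec. III discusses them. Sec. IV collects standard tools, and Secs. V–VIII prove the four results in order.

## II. Summary of results

### A. Setup

**Definition 1 (Spherical ensembles, after [1, Definition 23]).** Let $\mathcal L_{\rm ref}$ be a GKSL generator on a finite-dimensional Hilbert space, and let $M\ge2$. Let $G_1,\dots,G_M$ be Hermiticity-preserving, trace-annihilating maps with $\|G_j\|_{1\to1}\le C_G$. For $z\in\mathbb R^M$ set

$$\mathcal L(z)=\mathcal L_{\rm ref}+\frac{\delta}{\sqrt M}\sum_{j=1}^Mz_jG_j,\qquad E_z=e^{t\mathcal L(z)},\qquad L=t\delta C_G .$$

The *admissible set* $K=\{z:\mathcal L(z)\text{ is GKSL}\}$ is closed and convex, and contains $0$.

Let $\mu$ be the uniform measure on $S^{M-1}$. An ensemble draws $\theta$ from $\mu_\Theta=\mu(\cdot\,|\,\Theta)$, where $\Theta\subseteq K\cap S^{M-1}$ has positive measure. It is *full* if $\Theta=S^{M-1}$, and *$\eta$-conditioned* if $\mu(\Theta)\ge e^{-\eta M}$.

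Fix an input state $\rho_{\rm in}$ and a finite POVM $\{F_x\}_{x\in X}$, and define

$$\rho_z=E_z(\rho_{\rm in}),\qquad P_z(x)=\operatorname{Tr}F_x\rho_z,\qquad m=\mathbb E_{\theta\sim\mu_\Theta}\,d_{\rm TV}(P_\theta,P_0).$$

Assumption 1 of [1] says that $\mathbb E\,d_{\rm TV}(P_\theta,Q)$ has a positive limit, where $Q$ is taken to be either the ensemble average or $P_0$. For both choices this mean is at most $2m$.

### B. Collapse and the threshold for hardness

Throughout, $c,C>0$ are absolute constants that may change from line to line.

**Theorem 1 (Full ensembles).** For every full ensemble and every fixed input,

$$m\ \le\ \mathbb E_{\theta\sim\mu}\,\tfrac12\|\rho_\theta-\rho_0\|_1\ \le\ 14\,\sqrt L\,M^{-1/4}.$$

**Theorem 2 (Conditioned ensembles).** Let $1/M\le\eta\le1/2$. For every $\eta$-conditioned ensemble and every fixed input and POVM,

$$m\ \le\ C\sqrt L\,\bigl(\log(1/\eta)\bigr)^{-1/4}.$$

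Thus $m\to0$ whenever $L$ is bounded and $\mu(\Theta)=e^{-o(M)}$. By Markov's inequality, the learner that makes no queries and outputs $P_0$ has error at most $100m$ on 99% of instances.

To treat the two cases together, put

$$\epsilon_*=\sqrt{L/R},\qquad R=\begin{cases}\sqrt M&\text{for full ensembles, where we set }\eta=0,\\ \sqrt{8\log(16/\eta)}&\text{for }\eta\text{-conditioned ensembles.}\end{cases}\tag{1}$$

Both theorems then read $m\le C\epsilon_*$.

**Theorem 3 (Sharpness and unconditional hardness).** There are absolute constants $c,\eta_0,M_0>0$ with the following property. Let $M\ge M_0$, let $\eta=0$ or $1/M\le\eta\le\eta_0$, and let $1/R\le L\le R$. Then there is an amplitude-damping ensemble on $M$ qubits, full or $\eta$-conditioned respectively, such that:

1. $\mathbb E\,d_{\rm TV}(P_\theta,Q)\ge c\epsilon_*$ for every distribution $Q$.
2. For each tolerance $0<\tau\le\epsilon_*$ there is a valid QPStat oracle against which every $q$-query algorithm outputs a $\widehat P$ with
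$$\Pr\bigl[d_{\rm TV}(\widehat P,P_\theta)\le c\epsilon_*\bigr]\le2(q+1)\exp\bigl(\eta M-cM\tau^2/\epsilon_*^2\bigr).$$

In particular, at accuracy and tolerance $c\epsilon_*$, constant success probability requires $e^{\Omega(M)}$ queries. The same holds for SQ access, which is a special case.

For the full chain the exponent is $cM^{3/2}\tau^2/L$. This exceeds the exponent $cM\tau^2/L^2$ of [1] by a factor of order $L\sqrt M$.

### C. Cryptographic applications

**Theorem 4 (Forging probability, informal).** Fix $L\le1$ and $\tau\le L/17$. Consider protocols whose honest prover makes $N$ queries of tolerance $\tau$ and is accepted with constant probability under every valid oracle. For large $N\le{\rm poly}(M)$ and large $M$, the smallest single-session forging probability over all ensembles and protocols, against computationally unbounded forgers, is $N^{-\Theta(L^2/\tau^2)}$. The forger needs no queries.

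Theorem 5 is the precise version. Its forging bound holds for every $L$.

## III. Discussion and outlook

A counting argument explains the exponent $1/4$. Suppose each $G_j$ changes one jump rate. A typical $\theta$ shifts that rate by about $\delta/M$. But the sphere also contains $-e_j$, so the reference rate must be at least $\delta/\sqrt M$. The reference dynamics then produces about $L\sqrt M$ jumps, with shot noise $\sqrt L\,M^{1/4}$. The total signal is about $L$, so the ratio is $\sqrt L\,M^{-1/4}$. Theorem 1 shows that coherence, interactions and strong driving cannot improve this ratio.

For full ensembles of bounded strength, the distribution-level hardness theorems of [1] therefore have a hypothesis that is never met. The chain used in [1, Sec. IX] to support that hypothesis has $\mathcal L_{\rm ref}=0$. Its admissible set is the positive orthant, of measure $2^{-M}$. The average there is taken over the whole sphere, so almost all the sampled outputs have negative entries.

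There are two ways to recover hardness at constant accuracy within Definition 1.

- *Keep the full sphere and increase the strength.* Theorem 1 forces $L=\Omega(\sqrt M)$, where the exponent of [1] is $O(1)$. Theorem 3 shows that $L=\sqrt M$ suffices and gives $e^{\Omega(M)}$ queries. This amounts to deleting the factor $M^{-1/2}$ from the parametrization.
- *Keep $L$ fixed and use an exponentially small part of the sphere.* Theorem 2 shows that this is necessary, and Theorem 3 that it suffices.

Theorems 1 and 2 do not cover the product-measure ensemble of [1]. They also concern inputs chosen independently of $\theta$. The Hamiltonian ensemble of Sec. VIII shows that diamond distances need not collapse. They do collapse for the full chain at bounded $L$, by Lemma 4. So the channel lower bound [1, Theorem 12] needs an additional hypothesis separating the channels.

We leave three questions open. The first is whether Theorem 2 holds in trace distance. The second is the sharp rate when $1-\mu(\Theta)$ is positive but superpolynomially small. The third is the optimal forging exponent at large $L$.

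## IV. Preliminaries

### A. Conventions and access models

We write $|z|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ or trace norm, and $y_\pm=\max(\pm y,0)$. Superoperator norms are $1\to1$ norms unless marked $\diamond$. Channels have norm $1$.

A QPStat query is a pair $(\rho,O)$ consisting of a state and an observable with $\|O\|_\infty\le1$. An oracle is *valid* at tolerance $\tau$ if every answer is within $\tau$ of $\operatorname{Tr}OE_\theta(\rho)$. Its answers may depend on $\theta$ and on earlier queries. An SQ query $\varphi:X\to[-1,1]$ is the special case $(\rho_{\rm in},\sum_x\varphi(x)F_x)$.

### B. Concentration inequalities

We use four standard results. Here $g\sim N(0,\mathbb 1/M)$ in $\mathbb R^M$.

- **(T1) Lévy's lemma [16].** If $f$ is $\lambda$-Lipschitz on $S^{M-1}$, then $\mu(|f-\mathbb Ef|\ge s)\le2e^{-c_0Ms^2/\lambda^2}$, with $c_0>0$ absolute.
- **(T2) Gaussian concentration [16].** If $f$ is $1$-Lipschitz, then $\mathbb Ee^{bf(g)}\le e^{b\,\mathbb Ef(g)+b^2/(2M)}$.
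- **(T3) Talagrand's transport inequality [17].** If $g'$ has the law of $g$ conditioned on an event of probability at least $e^{-\eta M}$, there is a coupling with $\mathbb E|g-g'|^2\le2\eta$.
- **(T4) The Maurey–Pisier inequality [18].** For integrable $f\in C^1$, $\mathbb E|f(g)-\mathbb Ef(g)|\le\sqrt{\pi/(2M)}\,\mathbb E|\nabla f(g)|$.

Writing $g=|g|\theta$ and using $\mathbb E|g|\le1$ also gives

$$\mathbb E_\mu\|\theta\|_1/\sqrt M\ge\sqrt{2/\pi}.\tag{2}$$

### C. Perturbation formulas

Put $a=L/\sqrt M$. Then $t\mathcal L(z)=t\mathcal L_{\rm ref}+\sum_jz_jA_j$ with $\|A_j\|\le a$. The map $E_z$ is defined for all $z$, although $P_z$ may have negative entries when $z\notin K$.

**Lemma 1 (Derivative bounds).** The function $W(z)=e^{L\,{\rm dist}(z,K)}$ is convex and equals $1$ on $K$. For all $k\ge0$,

$$\|\partial_{j_1}\cdots\partial_{j_k}E_z\|\le a^kW(z),\qquad \|E_z-E_{z'}\|\le L|z-z'|\max\{W(z),W(z')\}.$$

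*Proof.* The distance to a convex set is convex, and hence so is $W$. We have $t\|\mathcal L(z)-\mathcal L(z')\|\le a\|z-z'\|_1\le L|z-z'|$. The Dyson series around the point of $K$ nearest to $z$ therefore gives $\|e^{st\mathcal L(z)}\|\le W(z)^s$ for $s\ge0$.

By Duhamel's formula, a $k$-th derivative is a sum of $k!$ integrals over a simplex of volume $1/k!$. Each integrand has norm at most $a^kW(z)$. This proves the first bound. The second follows by integrating along the segment from $z$ to $z'$. ∎

## V. Fisher information and the full sphere

### A. Fisher information and distance to the boundary

**Lemma 2 (Fisher information inside the GKSL cone).** Let $r>0$, suppose that $\mathcal L\pm rA$ are both GKSL generators, and let $\|A\|\le a$. Put $\rho=e^{\mathcal L}(\rho_{\rm in})$ and $\dot\rho=\partial_ue^{\mathcal L+uA}(\rho_{\rm in})|_{u=0}$. Then every observable $O$ satisfies

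$$|\operatorname{Tr}O\dot\rho|\le\bigl(4a+2\sqrt{a/r}\bigr)\sqrt{\operatorname{Tr}\rho O^2}.$$

*Proof.* For a state $\omega$ define

$$\Gamma(\omega,O)=\operatorname{Tr}O^2\mathcal L(\omega)-\operatorname{Tr}O\,\mathcal L(\{O,\omega\}).$$

*Step 1: Positivity controls transitions between eigenspaces.* Write $O=\sum_yy\,\Pi_y$ and put $\omega_y=(y-O)\,\omega\,(y-O)$. Then $\omega_y\ge0$ and $\Pi_y\omega_y=0$.

For any GKSL generator $\mathcal M$, the function $s\mapsto\operatorname{Tr}\Pi_ye^{s\mathcal M}(\omega_y)$ is nonnegative for $s\ge0$ and vanishes at $0$. Its derivative at $0$ is therefore nonnegative. Taking $\mathcal M=\mathcal L\pm rA$ gives

$$r\,|\operatorname{Tr}\Pi_yA(\omega_y)|\le\operatorname{Tr}\Pi_y\mathcal L(\omega_y).$$

Expand $\omega_y=y^2\omega-y\{O,\omega\}+O\omega O$ on the right and sum over $y$. Since $\operatorname{Tr}\mathcal L(O\omega O)=0$,

$$\sum_y|\operatorname{Tr}\Pi_yA(\omega_y)|\le\Gamma(\omega,O)/r.\tag{3}$$

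*Step 2: An instantaneous bound.* Let $\sigma^2=\operatorname{Tr}\omega O^2$, and set

$$\alpha_y=\operatorname{Tr}\Pi_yA(\omega),\qquad\beta_y=\operatorname{Tr}\Pi_yA(\{O,\omega\}),\qquad\gamma_y=\operatorname{Tr}\Pi_yA(O\omega O).$$

We have $\|O\omega\|_1\le\|O\omega^{1/2}\|_2\|\omega^{1/2}\|_2=\sigma$. Hence

$$\sum_y|\alpha_y|\le a,\qquad\sum_y|\beta_y|\le2a\sigma,\qquad\sum_y|\gamma_y|\le a\sigma^2.$$

For $|y|>\sigma$ put

$$\alpha'_y=\alpha_y-\beta_y/y+\gamma_y/y^2=y^{-2}\operatorname{Tr}\Pi_yA(\omega_y).$$

Summing over these $y$ only, and using (3) for the second bound,

$$\sum|\alpha_y'|\le4a,\qquad\sum y^2|\alpha'_y|\le\Gamma(\omega,O)/r,\qquad\sum|y|\,|\alpha_y-\alpha'_y|\le3a\sigma.$$

The eigenvalues with $|y|\le\sigma$ contribute at most $a\sigma$ to $\operatorname{Tr}OA(\omega)=\sum_yy\alpha_y$. Applying Cauchy–Schwarz to $\sum|y||\alpha'_y|$ yields

$$|\operatorname{Tr}OA(\omega)|\le4a\sigma+2\sqrt{a\,\Gamma(\omega,O)/r}.\tag{4}$$

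*Step 3: Integration in time.* We use the standard semigroup interpolation [19]. Let

$$\omega_s=e^{s\mathcal L}(\rho_{\rm in}),\qquad O_s=e^{(1-s)\mathcal L^\dagger}(O),\qquad v(s)=\operatorname{Tr}\omega_sO_s^2.$$

Differentiation gives $v'(s)=\Gamma(\omega_s,O_s)$, which is nonnegative by (3). Duhamel's formula, (4) and Jensen's inequality give

$$|\operatorname{Tr}O\dot\rho|=\Bigl|\int_0^1\operatorname{Tr}O_sA(\omega_s)\,ds\Bigr|\le\int_0^1\Bigl(4a\sqrt{v}+2\sqrt{av'/r}\Bigr)ds\le\bigl(4a+2\sqrt{a/r}\bigr)\sqrt{v(1)}.\quad∎$$

**Remark 1 (Physical interpretation).** The lemma bounds the quantum Fisher information by $32a^2+8a/r$. The first term is the Heisenberg scaling of a Hamiltonian parameter. The second is shot noise. When $A$ rescales a single jump rate, it has the form of the known bound [13, Proposition 1].

### B. Proof of Theorem 1

The claimed bound is $14\sqrt a$, so we may assume $a\le1$. By convexity, $K$ contains the unit ball. For $\kappa>0$ and $|z|\le1$ define

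$$T_z=(\rho_z+\rho_0+\kappa\mathbb 1)^{1/2},\qquad\Phi(z)=\|T_z-T_0\|_2^2.$$

These are smooth in $z$. If $d$ is the Hilbert-space dimension, then $\operatorname{Tr}T_z^2=2+\kappa d$ for all $z$.

*Step 1: Second derivatives of $\Phi$.* Fix $|z|<1$ and $j$. Write $T=T_z$, and let primes denote $\partial_j$. The operator

$$Z=\int_0^\infty e^{-sT}T_0\,e^{-sT}ds$$

solves $\{T,Z\}=T_0$. Since $T_0^2\le2T^2$, operator monotonicity of the square root gives $T_0\le\sqrt2\,T$. Hence $0\le Z\le\mathbb 1$.

Differentiating $T^2$ twice gives $\{T,T''\}=\rho_z''-2T'^2$. By Lemma 1,

$$\Phi''=-2\operatorname{Tr}T_0T''=-2\operatorname{Tr}Z(\rho_z''-2T'^2)\le2a^2+4\operatorname{Tr}T'^2.\tag{5}$$

*Step 2: Applying Lemma 2.* In an eigenbasis of $T$ with eigenvalues $\lambda_k$, we have $T'_{kl}=(\rho_z')_{kl}/(\lambda_k+\lambda_l)$. Take $O_{kl}=(\rho'_z)_{kl}/(\lambda_k+\lambda_l)^2$. Then $\operatorname{Tr}O\rho_z'=\operatorname{Tr}T'^2$, and

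$$\operatorname{Tr}\rho_zO^2\le\operatorname{Tr}T^2O^2=\sum_{k,l}\frac{\lambda_k^2+\lambda_l^2}2|O_{kl}|^2\le\tfrac12\operatorname{Tr}T'^2.$$

The points $z\pm r_je_j$ lie in the unit ball for

$$r_j=\sqrt{1-|z|^2+z_j^2}-|z_j|.$$

Lemma 2, applied to $t\mathcal L(z)$ and $A_j$, thus gives $\operatorname{Tr}T'^2\le16a^2+4a/r_j$. By (5),

$$\partial_j^2\Phi\le66a^2+16a/r_j.$$

*Step 3: Averaging over spheres.* Let $u_*=\sqrt{1-1/M}$. For $|z|\le u_*$ we have $\|z\|_1/M\le M^{-1/2}\le\sqrt{1-|z|^2}$, so

$$\frac1M\sum_j\frac1{r_j}\le\frac1{\sqrt{1-|z|^2}}+\frac{2\|z\|_1}{M(1-|z|^2)}\le\frac3{\sqrt{1-|z|^2}}.$$

Put $\phi(u)=\mathbb E_\mu\Phi(u\theta)$. By the divergence theorem, $\phi'(u)$ is $u/M$ times the average of $\Delta\Phi$ over the ball of radius $u$. Since $\phi(0)=0$,

$$\phi(u_*)\le\int_0^1u\Bigl(66a^2+\frac{48a}{\sqrt{1-u^2}}\Bigr)du=33a^2+48a\le81a.$$

*Step 4: Returning to trace distance.* By Hölder's inequality,

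$$\|\rho_z-\rho_0\|_1=\|T_z^2-T_0^2\|_1\le2\sqrt{(2+\kappa d)\,\Phi(z)}.$$

Letting $\kappa\to0$ gives $\mathbb E\,\frac12\|\rho_{u_*\theta}-\rho_0\|_1\le\sqrt{162a}$. Lemma 1 gives $\|\rho_\theta-\rho_{u_*\theta}\|_1\le L/M\le\sqrt a$. The theorem follows because $\sqrt{162}+\frac12<14$. ∎

## VI. Conditioned ensembles

After conditioning, $K$ may be thin in every coordinate direction, and Lemma 2 is then of no use. We extend $P_z$ to Gaussian parameters and show that it has little negative mass there. We then show that large fluctuations would create negative mass.

**Lemma 3 (Fluctuation and negativity).** Let $Y=b+\sigma\xi$, with $\xi$ standard normal and $\sigma\ge0$. For every $H>0$,

$$\mathbb E\,(\sigma-|Y|/H)_+\le Ce^{4H^2}\,\mathbb EY_-+\sigma e^{-H^2/2}.$$

*Proof.* Suppose $b\le2H\sigma$. The left side is at most $\sigma$, while

$$\mathbb EY_-\ge\sigma\Pr[2H+1\le\xi\le2H+2]\ge c\,\sigma e^{-4H^2}.$$

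If instead $b>2H\sigma$, the left side is at most $\sigma\Pr[\xi<-H]\le\sigma e^{-H^2/2}$. ∎

*Proof of Theorem 2.* Let $\ell=\log(1/\eta)$. The claim is trivial if $L>\sqrt\ell$, so assume $L\le\sqrt\ell$. Then $L/\sqrt M\le L\sqrt\eta\le1$. Let $g\sim N(0,\mathbb 1/M)$.

*Step 1: The Gaussian extension is almost positive.* The cone over $\Theta$ has Gaussian measure $\mu(\Theta)$. Conditioning $g$ on this cone gives $g'=|g'|\theta$, where $\theta\sim\mu_\Theta$ and $|g'|$ has the law of $|g|$. Also $\mathbb E(|g|-1)^2\le\mathbb E(|g|^2-1)^2=2/M$. So (T3) provides a coupling with

$$\mathbb E|g-\theta|^2\le8\eta.$$

Since $\theta\in K$, it follows that $\mathbb E\,{\rm dist}(g,K)\le\sqrt{8\eta}$. By (T2), $\mathbb EW(g)^2\le C$. Using $P_\theta\ge0$, Lemma 1 and Cauchy–Schwarz, we obtain

$$\mathbb E\sum_xP_g(x)_-\le\mathbb E\|P_g-P_\theta\|_1\le CL\sqrt\eta.\tag{6}$$

*Step 2: Linearization on blocks.* Partition the coordinates into $B=\lceil\eta^{-1/4}\rceil\le M$ blocks, each of size at most $2M/B$. For a block $J$, let $g_J$ be the projection of $g$ onto $J$, and let $g^J=g-g_J$. Write $\nabla_J$ for the gradient in the coordinates of $J$. Define

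$$Y_J(x)=P_{g^J}(x)+\langle g_J,\nabla_JP_{g^J}(x)\rangle,\qquad\sigma_J(x)=\frac{|\nabla_JP_{g^J}(x)|}{\sqrt M},\qquad s_J(x)=\frac{|\nabla_JP_g(x)|}{\sqrt M}.$$

Given $g^J$, the variable $Y_J(x)$ is Gaussian with standard deviation $\sigma_J(x)$.

On the segment from $g^J$ to $g$, the function $W$ is at most $W_J=W(g)+W(g^J)$. Since $g^J=\mathbb E[g\,|\,g^J]$ and $W^2$ is convex, $\mathbb EW_J^2\le C$. Lemma 1 and Taylor's theorem give

$$\sum_x|P_g(x)-Y_J(x)|\le\tfrac12(a\|g_J\|_1)^2W_J,\qquad\sum_x|s_J(x)-\sigma_J(x)|\le\frac{a|J|}{\sqrt M}\,a\|g_J\|_1W_J.$$

Now $a|J|/\sqrt M\le2L/B$, and Minkowski's inequality gives $\mathbb E(a\|g_J\|_1)^4\le C(L/B)^4$. Therefore

$$\mathbb E\sum_x\bigl(|P_g-Y_J|+|s_J-\sigma_J|\bigr)\le\frac{CL^2}{B^2},\qquad\mathbb E\sum_x\sigma_J\le\frac{CL}B.\tag{7}$$

The second bound uses the first-derivative case of Lemma 1.

*Step 3: A gradient bound.* Put $H=\sqrt{\ell/32}$, so that $e^{4H^2}=\eta^{-1/8}$ and $e^{-H^2/2}=\eta^{1/64}$. Note that $H\ge c$. Define

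$$e_J(x)=\bigl(s_J(x)-|P_g(x)|/H\bigr)_+.$$

Apply Lemma 3 to $Y_J(x)$, conditionally on $g^J$. Use (7) to pass between $(Y_J,\sigma_J)$ and $(P_g,s_J)$, and (6) to bound the negative mass. This gives

$$\mathbb E\sum_{J,x}e_J(x)\le CB\Bigl[\eta^{-1/8}\Bigl(L\sqrt\eta+\frac{L^2}{B^2}\Bigr)+\eta^{1/64}\frac LB\Bigr]\le C(L+L^2)\,\eta^{1/64}.$$

Since $s_J-e_J=\min(s_J,|P_g|/H)$, its square is at most $s_J|P_g|/H$. Hence

$$\frac{|\nabla P_g(x)|}{\sqrt M}=\Bigl(\sum_Js_J(x)^2\Bigr)^{1/2}\le\Bigl(\frac{|P_g(x)|}H\sum_Js_J(x)\Bigr)^{1/2}+\sum_Je_J(x).$$

Lemma 1 gives $\sum_x|P_g(x)|\le W(g)$ and $\sum_{J,x}s_J(x)\le LW(g)$. Summing over $x$ with Cauchy–Schwarz,

$$\mathbb E\sum_x\frac{|\nabla P_g(x)|}{\sqrt M}\le C\sqrt{L/H}+C(L+L^2)\,\eta^{1/64}.\tag{8}$$

*Step 4: Conclusion.* By (T4), $\mathbb E\|P_g-\mathbb EP_g\|_1$ is at most a constant times the right side of (8).

Gaussian integration by parts gives $\frac d{du}\mathbb EP_{\sqrt u\,g}=\frac1{2M}\mathbb E(\Delta P)_{\sqrt u\,g}$. Since $W(\sqrt u\,g)\le W(g)$ for $0\le u\le1$, Lemma 1 yields

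$$\|\mathbb EP_g-P_0\|_1\le Ca^2\le CL^2\eta.$$

Combining these two estimates with (6),

$$m\le C\sqrt L\,\ell^{-1/4}+C(L+L^2)\,e^{-\ell/64}.$$

Finally $L+L^2\le\sqrt L\,(\ell^{1/4}+\ell^{3/4})$, so the second term is also at most $C\sqrt L\,\ell^{-1/4}$. ∎

## VII. A random amplitude-damping chain attaining both bounds

We modify the chain of [1, Sec. IX] by adding a reference rate that keeps every rate positive.

**Definition 2 (Chain with positive rates).** Let $1\le R\le\sqrt M$ and $r=R/\sqrt M$. On $M$ qubits take

$$G_j(\rho)=\sigma_j^-\rho\,\sigma_j^+-\tfrac12\{\sigma_j^+\sigma_j^-,\rho\},\qquad C_G=2,\qquad\mathcal L_{\rm ref}=\frac{2r\delta}{\sqrt M}\sum_jG_j.$$

Let $\mathcal C=\{z:|z|\le1,\ \|z\|_\infty\le r\}$, which is contained in $K$, and let $\Theta_R=\mathcal C\cap S^{M-1}$. The input is $|1\cdots1\rangle$, measured in the computational basis.

Put $b=L/(2\sqrt M)$. For $z\in\mathcal C$ the qubits decay independently, with probabilities

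$$p_j=1-e^{-\nu_j},\qquad\nu_j=b(2r+z_j)\in[br,3br].$$

**Lemma 4 (Two-sided distance estimate).** Suppose $1/R\le L\le R$, and let $\epsilon_*=\sqrt{L/R}$. For all $z,z'\in\mathcal C$,

$$c\,\epsilon_*\frac{\|z-z'\|_1}{\sqrt M}\le d_{\rm TV}(P_z,P_{z'})\le\tfrac12\|E_z-E_{z'}\|_\diamond\le\tfrac12\epsilon_*|z-z'|.$$

*Proof.* Primes denote quantities at $z'$. The middle inequality is data processing.

*Upper bound.* Write $p_j=\sin^2\vartheta_j$ with $\vartheta_j\in[0,\pi/2]$. The channel on qubit $j$ has the Stinespring isometry

$$|0\rangle\mapsto|0,0\rangle,\qquad|1\rangle\mapsto\cos\vartheta_j|1,0\rangle+\sin\vartheta_j|0,1\rangle.$$

The product isometries satisfy $V^\dagger V'\ge\prod_j\cos(\vartheta_j-\vartheta'_j)\,\mathbb 1$. Comparing the purified outputs of any input, with any ancilla, gives

$$\tfrac14\|E_z-E_{z'}\|_\diamond^2\le1-\prod_j\cos^2(\vartheta_j-\vartheta_j')\le\sum_j(\vartheta_j-\vartheta_j')^2.$$

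Since $d\vartheta/d\nu=1/(2\sqrt{e^\nu-1})\le1/(2\sqrt{br})$, the last sum is at most $\frac b{4r}|z-z'|^2=\frac18\epsilon_*^2|z-z'|^2$.

*Lower bound.* Let $J=\{j:z_j>z_j'\}$. After exchanging $z$ and $z'$ if necessary, $\sum_J(z_j-z'_j)\ge\frac12\|z-z'\|_1$. Since $3br=3LR/(2M)\le3/2$, the quantity $D=\sum_J(p_j-p_j')$ satisfies

$$\tfrac12e^{-3/2}\,b\|z-z'\|_1\le D\le b\|z-z'\|_1\le L.$$

Put $v=\frac32LR\ge1$, so that $\sum_jp_j\le v$, and put $s=1/(2\sqrt v)\le1/2$. The characteristic function at $s$ of the number of decays in $J$ is

$$\chi=\prod_{j\in J}\chi_j,\qquad\chi_j=1-p_j+p_je^{is}.$$

We have $1\ge|\chi_j|^2\ge1-p_js^2$, and hence $|\chi|^2\ge1-vs^2=3/4$. Moreover

$$\frac{d}{dp_j}\arg\chi_j=\frac{\sin s}{|\chi_j|^2}\in[s/2,\,2s].$$

The phases of $\chi$ and $\chi'$ therefore differ by some $\psi\in[sD/2,\,2sD]$, and $2sD\le L/\sqrt v\le1$. It follows that

$$2\,d_{\rm TV}(P_z,P_{z'})\ge|\chi-\chi'|\ge|\chi|\sin\psi\ge sD/4.$$

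Since $sb=\epsilon_*/\sqrt{24M}$, this is the claimed bound. ∎

**Lemma 5 (Measure of the parameter set).** If $R$ and $M$ exceed an absolute constant, then $\mu(\Theta_R)\ge\frac12\exp(-4Me^{-R^2/8})$.

*Proof.* Let $\xi\sim N(0,\mathbb 1)$. The event $\|\xi\|_\infty\le R/2$ has probability at least

$$(1-2e^{-R^2/8})^M\ge\exp(-4Me^{-R^2/8}).$$

Given this event, the coordinates are independent, with second moments at least $1/2$ and fourth moments at most $3$. By Chebyshev's inequality, $|\xi|^2\ge M/4$ with conditional probability at least $1-48/M\ge1/2$. When both events occur, $\xi/|\xi|\in\Theta_R$. ∎

*Proof of Theorem 3.* Take the chain with $R$ as in (1). If $R=\sqrt M$, it is full. In the conditioned case $R\le\sqrt M$ for large $M$, and Lemma 5 gives $\mu(\Theta_R)\ge\frac12e^{-\eta M/4}\ge e^{-\eta M}$, because $\eta M\ge1$.

*Step 1: No distribution is close to many outputs.* Fix $Q$, and let

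$$\mathcal B=\{\theta\in\Theta_R:d_{\rm TV}(P_\theta,Q)\le c_1\epsilon_*\}$$

for a small absolute constant $c_1$. If $\mathcal B$ is nonempty, fix $\theta'\in\mathcal B$. By Lemma 4, every $\theta\in\mathcal B$ has $\|\theta-\theta'\|_1/\sqrt M\le1/4$.

This function of $\theta$ is $1$-Lipschitz. Its $\mu$-mean is at least $\sqrt{2/\pi}$, by the symmetry $\theta\to-\theta$ and (2). So (T1) gives

$$\mu_{\Theta_R}(\mathcal B)\le2e^{\eta M-c_0M/4}.\tag{9}$$

For small $\eta_0$ and large $M_0$ this is at most $1/2$, which proves part 1.

*Step 2: Queries are uninformative.* We follow the standard argument of [3, 4]. Let $\pi:S^{M-1}\to\mathcal C$ clip each coordinate to $[-r,r]$, and put $\bar E=\mathbb E_\mu E_{\pi(\theta)}$. The oracle answers $\operatorname{Tr}O\bar E(\rho)$ whenever that answer is valid, and gives the true value otherwise.

By Lemma 4, $\theta\mapsto\operatorname{Tr}OE_{\pi(\theta)}(\rho)$ is $\epsilon_*$-Lipschitz. Since $\pi$ fixes $\Theta_R$, (T1) shows that a fixed query fails to receive the default answer with probability at most $2e^{\eta M-c_0M\tau^2/\epsilon_*^2}$.

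Fix the learner's randomness and run it on the default answers. This determines at most $q$ queries and one hypothesis $Q$. The learner can succeed on $\theta$ only if one of these queries receives another answer, or if $\theta\in\mathcal B$. A union bound and (9) prove part 2. The last assertion follows by taking $\eta_0\le c^3/2$. ∎

## VIII. Optimal forging probability of Lindbladian PUFs

**Definition 3 (Authentication protocol).** A device with parameter $\theta$ is drawn from a public ensemble. The verifier may know $\theta$ exactly. The honest prover accesses $\theta$ only through at most $N$ adaptive QPStat queries of tolerance $\tau$. Both parties are classical randomized algorithms and may interact arbitrarily. The protocol has *completeness* $\alpha$ if, for every valid oracle, the honest prover is accepted with probability at least $\alpha$. All probabilities include the draw of $\theta$.

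**Theorem 5 (Forging probability).**

1. For every ensemble and every protocol of completeness $\alpha$, some computationally unbounded forger that makes no queries is accepted with probability at least
$$\alpha\,(2N+1)^{-k},\qquad k=\bigl\lfloor(e^L-1)^2/\tau^2\bigr\rfloor.$$

2. Let $L\le1$, and let $k\le\min\{N,\,L^2/(288\tau^2)\}$ be a positive odd integer. Put $\zeta=2e^{-cM\tau^2/L^2}$. There are a full ensemble, a protocol of completeness $1-(N+1)\zeta$ and a valid oracle with the following property. Any adversary that makes $q$ queries and then attempts one session without the device is accepted with probability at most
$$\binom Nk^{-1}+q\zeta.$$

Theorem 4 follows from $e^L-1\le2L$ for $L\le1$, and from $\binom Nk\ge N^{k/2}$ for $N\ge k^2$.

The proof of part 1 combines the perceptron bound [20], a power-series feature map as in [21], and the device of guessing an online learner's mistakes [22]. The input specific to these ensembles is that Lemma 1 makes the feature norms independent of $M$. The masking in part 2 is a code-offset construction [23].

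*Proof of part 1.* For a query $(\rho,O)$ let $f(z)=\operatorname{Tr}OE_z(\rho)$, an entire function. By Lemma 1, the tensor $\nabla^nf(0)$ has Euclidean norm at most $M^{n/2}a^n=L^n$. Define

$$v=\bigoplus_{n\ge1}\frac{\nabla^nf(0)}{\sqrt{n!\,L^n}},\qquad\Psi=\bigoplus_{n\ge1}\sqrt{\frac{L^n}{n!}}\;\theta^{\otimes n},\qquad\Lambda=e^L-1.$$

Then $f(\theta)=f(0)+\langle v,\Psi\rangle$ and $|v|^2,|\Psi|^2\le\Lambda$. Neither $f(0)$ nor $v$ depends on $\theta$.

Consider an oracle that keeps a vector $w$, initially $0$. On each query, as long as $|\langle v,\Psi-w\rangle|>\tau$, it replaces $w$ by $w\pm\tau v/\Lambda$, using the sign of that inner product. It then answers $f(0)+\langle v,w\rangle$, which is valid.

Each update lowers $|\Psi-w|^2$ by at least $2\tau^2/\Lambda-\tau^2/\Lambda=\tau^2/\Lambda$. So the whole session contains at most $k$ updates. Record them as a list of pairs (query number, sign), padded with blanks to length $k$. There are at most $(2N+1)^k$ such lists. Given the list, the answers can be computed without $\theta$.

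The forger picks a list uniformly and runs the honest prover on the answers it generates. For each $\theta$ and each choice of the two parties' coins, some list reproduces the honest session with the oracle above. That session is accepted with probability at least $\alpha$. ∎

*Proof of part 2.* Take $\mathcal L_{\rm ref}=0$ and $G_j=-i[Z_j,\cdot\,]$ on $M$ qubits, with $C_G=2$. This ensemble is full. For $u\in\{\pm1\}^M$ let $|u\rangle$ be the basis state with $Z_j|u\rangle=u_j|u\rangle$. The query with input $(|u\rangle+|{-u}\rangle)/\sqrt2$ and observable $i|{-u}\rangle\langle u|-i|u\rangle\langle{-u}|$ has value

$$\sin\bigl(L\langle u,\theta\rangle/\sqrt M\bigr).$$

*Protocol.* The verifier draws a uniform $k$-element set $I\subseteq\{1,\dots,N\}$ and independent uniform vectors $h^1,\dots,h^N\in\{\pm1\}^M$. With coordinatewise signs and products, it computes $w={\rm sign}\sum_{i\in I}h^i$ and sends

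$$u^i={\rm sign}(\theta)\circ w\circ h^i,\qquad i=1,\dots,N.$$

The honest prover makes the $N$ corresponding queries and returns the indices of the $k$ largest answers. The verifier accepts if and only if it receives $I$.

*Completeness.* Condition on $\theta$ and $I$. Then

$$y_i=\frac{\langle u^i,\theta\rangle}{\sqrt M}=\frac1{\sqrt M}\sum_j|\theta_j|\,w_jh^i_j$$

is a sum of independent terms. Its mean is $0$ for $i\notin I$. For $i\in I$ we have

$$\mathbb E\,w_jh_j^i=2^{-(k-1)}\binom{k-1}{(k-1)/2}\ge\frac1{\sqrt{2k}}.$$

By (T1) and (2), $\|\theta\|_1\ge\sqrt M/2$ except with probability $\zeta$. In that case $L\,\mathbb Ey_i\ge L/\sqrt{8k}\ge6\tau$ for $i\in I$.

By Hoeffding's inequality, $L|y_i-\mathbb Ey_i|\le\tau$ for all $i$, except with probability $N\zeta$. Every valid answer outside $I$ is then at most $2\tau$. Inside $I$ we have $5\tau\le Ly_i\le1$. Since $\sin x\ge0.8x$ on $[0,1]$, every valid answer there is at least $3\tau$.

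*Soundness.* Let the oracle return the ensemble mean whenever that is valid, and the true value otherwise. By Lemma 1 and (T1), the adversary's run agrees, except with probability $q\zeta$, with a run in which it always receives the mean.

In the latter run it enters the session knowing nothing about $\theta$. The vector ${\rm sign}(\theta)\circ w$ is then uniform and independent of $(I,h^1,\dots,h^N)$. So the challenge is independent of $I$, and the adversary names $I$ with probability at most $\binom Nk^{-1}$. ∎

**Remark 2 (Challenges independent of the device).** The protocol above correlates its challenges with $\theta$. In Scheme A of [1] the test functions are drawn independently of $\theta$. For a full ensemble, (T1) then shows that the ensemble means are valid answers to all $N$ challenges, except with probability $N\zeta$. A forger that returns these means makes no queries and is accepted with probability at least $\alpha-N\zeta$. The security theorem of [1, Sec. X A] therefore does not hold as stated.
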